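# Largest simplices in 0/1-polytopes: the oracle exponent is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the volume of a largest $j$-simplex can be approximated in an $n$-dimensional 0/1-polytope that is given by a separation or optimization oracle. For $j\le n/\log^3 n$, the best accuracy attainable in randomized oracle-polynomial time is $((\log n)/n)^{(j-1)/4}$, up to a factor $2^{O(j)}$. For fixed $j$, a deterministic algorithm attains this order. The negative result holds for all $j\le n$, and for $j>n/\log^3n$ our algorithm meets it up to a further factor $(\log n)^{(j-1)/4}$. Related bounds are proved for lattice polytopes in larger cubes.

*MSC:* 52B55; 52B20; 68Q25; 62K05

*Keywords:* Simplex; 0/1-polytope; Oracle; Weighing design; Voronoi cell

## 0. Introduction

Write $\mathbb E^n$ for Euclidean $n$-space, $n\ge2$, with norm $\|\cdot\|$ and unit ball $\mathbb B^n$. A *lattice polytope* has its vertices in $\mathbb Z^n$, and a *0/1-polytope* has them in $\{0,1\}^n$. For $1\le j\le n$, let $\sigma(P,j)$ be the largest $j$-dimensional volume of a $j$-simplex in $P$, or $0$ if $\dim P<j$. The symbol $\log$ denotes the binary logarithm, and $c,C$ are positive absolute constants that may change from line to line. We study the following task:

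*Given $j$ and an oracle for a 0/1-polytope $P\subset\mathbb E^n$, approximate $\sigma(P,j)$.*

Say that an algorithm has *accuracy* $\alpha$ if its output, after scaling by a factor independent of $P$, lies between $\alpha\sigma(P,j)$ and $\sigma(P,j)$. A randomized algorithm must achieve this with probability at least $2/3$.

Brieden, Gritzmann and Klee [6] studied this task for arbitrary convex bodies. They obtained accuracy $(c/n)^j$ in general and $(c/n)^{j/2}$ for symmetric bodies. The second bound extends to all bodies by passing to the difference body. They also showed that, for fixed $j$, deterministic oracle-polynomial-time algorithms have accuracy $O(((\log n)/n)^{j/2})$. For $j=1$ this order is exact, even with randomization [5].

One motivation given in [6] is the design of weighings on a spring balance, where the relevant simplices have 0/1 vertices. When only certain weighings are allowed, the cube is replaced by a 0/1-polytope. Such polytopes are also the standard examples of bodies that have efficient oracles but exponentially many vertices and facets [7]. However, the negative result of [6] uses a Euclidean ball and does not apply to them. We determine how much the bounds of [6] can be improved on this class.

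Our main negative result is that, for all $j\le n$, an algorithm that makes at most $N\ge n$ oracle calls has accuracy

$$\alpha\le C^j\left(\frac{\log N}{n}\right)^{(j-1)/4} \tag{1}$$

on full-dimensional 0/1-polytopes. The algorithm may be randomized, and its computing time is unrestricted. On the positive side, we give a randomized oracle-polynomial-time algorithm that finds a simplex and has accuracy

$$\alpha\ge c^j\left(\frac{\ell}{n}\right)^{(j-1)/4},\qquad \ell=\min\{\log n,\ (n/j)^{1/3}\}. \tag{2}$$

For polynomial $N$, the two bounds agree up to $2^{O(j)}$ whenever $j\le n/\log^3n$. For larger $j$ they have the same power of $n$, but we leave a gap of at most $2^{O(j)}(\log n)^{(j-1)/4}$. For fixed $j$ we also give a deterministic algorithm, so that the accuracy in the exact sense of [6] is

$$\Theta\left(\left(\frac{\log n}{n}\right)^{(j-1)/4}\right).$$

Thus the diameter of a 0/1-polytope can be approximated within a constant factor, while the best factor for its largest triangle has order $(n/\log n)^{1/4}$. For $j=n$, the best randomized factor is $n^{(1/4+o(1))n}$.

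For lattice polytopes in $[-m,m]^n$, the corresponding positive and negative bounds are

$$c^j\left(\frac{\ell}{m^2n}\right)^{j/4}\qquad\text{and}\qquad C^j\left(\frac{\log N}{m^2n}\right)^{j/4}, \tag{3}$$

the latter for $m^2\log N\le n$. At the top of this range of $m$, the negative bound reaches the order $((\log N)/n)^{j/2}$ familiar from general bodies. We also show that, in any lattice polytope of dimension at least $j$, a simplex $T$ with

$$j!\operatorname{vol}(T)\ge 2^{-7j}\sqrt{j!\,\sigma(P,j)} \tag{4}$$

can be found in randomized oracle-polynomial time. The square root cannot be replaced by a larger fixed power.

Among related results, Nikolov [12] attains accuracy $\mathrm e^{-j/2-o(j)}$ when all vertices are listed in the input. Pillai et al. [13] treat D-optimal designs on implicitly given sets of lattice points. Their guarantee presupposes an approximation algorithm for maximizing arbitrary positive semidefinite forms on the set. The case $j=m=1$ of the positive bound in (3) follows from the $\ell_1$-diameter algorithm of Khot and Naor [8]. We know of no earlier bound like (1), and for $j\ge2$ of no earlier bound like (2).

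Several of our tools are borrowed. The exchange step adapts local search for D-optimal designs [4,9] to the elementary symmetric functions used in [12]. Reduction into a Voronoi cell by subtracting lattice vectors comes from algorithms for the closest vector problem [10,14]. Enumerating logarithmically many signs to gain a logarithmic factor is in the spirit of [5], and Proposition 3.1 is the elementary half of a theorem of Montgomery-Smith [11]. The main new step is to let the polytope's oracle drive the Voronoi reduction. Every Voronoi cell of $\mathbb Z^n$ has volume one, and this forces the oracle to reveal an improving point.

Section 1 fixes the model and collects some facts. As in [6], lower and upper bounds refer to the accuracy. The algorithms are in Section 2. The hard examples are in Section 3, which does not depend on Section 2.

## 1. Preliminaries

### 1.1. The model of computation

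A lattice polytope $P\subset[-m,m]^n$ is presented by $n$, $m$ and an oracle. Its size is $n+\log m$. Given a rational vector $g$, an *optimization oracle* returns an integer point of $P$ that maximizes $g^Tx$. Given a rational point, a *separation oracle* confirms that it is in $P$ or returns a valid inequality that it violates. An algorithm must work with every correct oracle.

These oracles simulate one another in polynomial time. For full-dimensional lattice polytopes they can also be simulated with the weak separation oracle of [6]; see [7, Chapter 6]. Our algorithms use optimization. Our negative results allow both optimization and exact separation, and therefore cover weak separation as well.

"Symmetric" will mean symmetric about the origin. An optimization oracle for $P$ yields one for $L(P-P)$, where $L$ is any integer matrix. Each answer has the form $L(p-q)$ with integer points $p,q\in P$, and we store $p$ and $q$ with it.

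### 1.2. Volumes and determinants

For an $n\times j$ matrix $V$, put $D(V)=\det(V^TV)^{1/2}$. Let $D_j(K)$ be the maximum of $D(V)$ over matrices with columns in $K$.

**Proposition 1.1.** *We have $j!\,\sigma(P,j)\le D_j(P-P)$. Conversely, given linearly independent differences $x_i=p_i-q_i$ of integer points of $P$, one can find in polynomial time a simplex $T\subset P$ with $j!\operatorname{vol}(T)\ge2^{-j}D(x_1,\dots,x_j)$.*

**Proof.** For the first assertion, use the edges at a vertex of a largest simplex. For the second, note that $D$ is a seminorm in each column. Replacing $x_i$ by the better of $p_i-q_1$ and $q_i-q_1$ therefore loses at most a factor $2$. Do this for $i=1,\dots,j$. □

The next facts are standard. The identities in (b) follow from the Woodbury and Sylvester formulas.

**Proposition 1.2.** (a) *The function $\log\det$ is concave on positive definite matrices. For $A,B\succeq0$, we have $\det(I+A+B)\le\det(I+A)\det(I+B)$.*

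(b) *If $G\succ0$ and $\mu>0$, then*

$$x^T(\mu G^{-1}+XX^T)^{-1}x=\min_h\left\{\mu^{-1}(x-Xh)^TG(x-Xh)+\|h\|^2\right\},$$

$$\det(\mu G^{-1}+XX^T)=\det(\mu G^{-1})\det(I+X^TGX/\mu).$$

Ball [3] proved that central sections of codimension $j$ of a unit cube have volume at most $2^{j/2}$. By Brunn's theorem, the same holds for all sections. We use this in the following form.

**Proposition 1.3.** *If $u$ is uniform in $[-\frac12,\frac12]^n$ and $A$ is an $n\times j$ matrix of rank $j$, then $A^Tu$ has density at most $2^{j/2}/D(A)$.*

**Proposition 1.4.** *Let $F\subset\mathbb E^n$ be spanned by the indicator vectors of given disjoint sets of coordinates. One can construct in polynomial time an $n'\times n$ matrix $L$, with $n\le n'\le Cn$, whose rows are zero, standard unit vectors or differences of two such vectors, and for which*

$$c\operatorname{dist}(x,F)\le\|Lx\|\le C\operatorname{dist}(x,F)\qquad(x\in\mathbb E^n).$$

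**Proof.** Graphs of bounded degree whose Laplacian spectral gap is bounded away from zero can be constructed in polynomial time on any number of vertices [1]. (For small sizes, take complete graphs.) Place such a graph on each given set. Let $Lx$ list the differences $x_a-x_b$ along the edges and the coordinates $x_a$ outside the given sets. Add zero rows if necessary. The spectral gap gives the left inequality, and the degree bound gives the right one. □

## 2. The lower bounds

We keep a list of $2j$ points of a symmetric lattice polytope and associate an ellipsoid with it. Any point outside the ellipsoid improves the list. The main task is to find such a point whenever the list is still far from optimal.

### 2.1. An exchange step

For a matrix $X$, let $s_k(X)$ be the sum of $D(X_S)^2$ over all sets $S$ of $k$ columns, with $s_0=1$. This is the $k$th elementary symmetric function of the eigenvalues of $XX^T$. If $X$ is an $n\times2j$ matrix of rank at least $j$, define

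$$s=s_j(X),\qquad \mu=\frac{s_j(X)}{s_{j-1}(X)},\qquad W=(\mu I+XX^T)^{-1}. \tag{5}$$

For integer $X$, these quantities are computable in polynomial time.

**Lemma 2.1.** *With this notation, the following hold.*

(a) *$\det(I+X^TX/\mu)\le3^js\,\mu^{-j}$.*

(b) *If $x^TWx>3$, then deleting a suitable column of $(X,x)$ gives a matrix $X'$ with $s_j(X')\ge2s$.*

(c) *Greedy deletion of columns of $X$ gives an $n\times j$ matrix $X^*$ with $D(X^*)^2\ge4^{-j}s$.*

**Proof.** We have

$$\mu^j\det(I+X^TX/\mu)=\sum_{k=0}^{2j}s_k(X)\mu^{j-k}.$$

By Newton's inequalities, the summands form a log-concave sequence without internal zeros. Those with $k=j-1$ and $k=j$ both equal $s$, so none exceeds $s$. Since $2j+1\le3^j$, this proves (a).

For (b), work in an orthonormal eigenbasis of $XX^T$, with eigenvalues $\lambda_i$. Let $a_{i,k}$ be the $k$th elementary symmetric function of the eigenvalues other than $\lambda_i$, with $a_{i,-1}=0$. Then

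$$s_j(X,x)=s+\sum_i a_{i,j-1}x_i^2,\qquad s_k(X)=a_{i,k}+\lambda_ia_{i,k-1}.$$

The inequality $a_{i,j-1}^2\ge a_{i,j}a_{i,j-2}$ gives $\mu a_{i,j-1}\ge a_{i,j}$, and hence $(\mu+\lambda_i)a_{i,j-1}\ge s$. It follows that

$$s_j(X,x)\ge s(1+x^TWx)>4s.$$

Deleting one of $q$ columns at random multiplies $s_j$ by $1-j/q$ on average. Taking $q=2j+1$ proves (b). Taking $q=2j,\dots,j+1$ in turn retains at least the fraction $\binom{2j}{j}^{-1}\ge4^{-j}$, which proves (c). □

### 2.2. Descent into a Voronoi cell

For $M\succ0$, write $\|y\|_M^2=y^TMy$.

**Lemma 2.2.** *Let $Z\subset[-m,m]^d$ be a symmetric lattice polytope with an optimization oracle. Let $M\succ0$ be a rational matrix, let $\delta_i\ge M_{ii}$ be rational numbers, and put*

$$R=\{g\in\mathbb E^d:\ |g_i|\le\delta_i/2\text{ for all }i,\quad g^Tz\le2\text{ for all }z\in Z\}.$$

*There is a randomized algorithm that either returns an oracle answer $z$ with $\|z\|_M^2>3$ or fails. It fails with probability at most*

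$$\mathrm e^2\operatorname{vol}(R)/\det M.$$

*Its running time is polynomial in the input size and in $\delta_{\max}/\delta_{\min}$.*

**Proof.** The set $R$ contains the cube $[-\eta,\eta]^d$, where $\eta=\min\{\delta_{\min}/2,\,2/(md)\}$. We can therefore compute a power of two $q$, of polynomial bit length, such that $M[0,1/q]^d\subset R/d$. Choose $y_0$ uniformly from $q^{-1}\mathbb Z^d\cap[0,1)^d$ and set $y=y_0$.

The algorithm keeps a list, initially empty, of linearly independent integer vectors $z_1,\dots,z_r$ with $\|z_i\|_M^2\le3$. Let $F$ be their span, let $y_F$ be the $M$-orthogonal projection of $y$ on $F$, and let $g=My$. Repeatedly apply the first rule that is applicable.

1. If $|g_i|>(1+1/d)\delta_i/2$ for some $i$, subtract $\operatorname{sgn}(g_i)$ from the $i$th coordinate of $y$.
2. If $\|y_F\|_M>d$, write $y_F=\sum\beta_iz_i$ and subtract $\sum\lfloor\beta_i\rceil z_i$ from $y$. Here $\lfloor\beta\rceil$ is an integer nearest to $\beta$.
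3. Ask the oracle for a point $z\in Z$ maximizing $g^Tz$. If $\|z\|_M^2>3$, return $z$. Otherwise, if $g^Tz\le2$, stop and fail. In the remaining case, append $z$ to the list if $z\notin F$, and replace $y$ by $y-z$ if $z\in F$.

We first bound the running time. Initially $\|y\|_M^2\le d^2\delta_{\max}$. Rule 1 decreases this quantity by $2|g_i|-M_{ii}>\delta_{\min}/d$. Rule 2 leaves $y-y_F$ unchanged and makes $\|y_F\|_M\le\sqrt3\,d/2<d$. A subtraction in rule 3 also leaves $y-y_F$ unchanged, and it decreases $\|y_F\|_M^2$ by $2g^Tz-\|z\|_M^2>1$.

Thus $\|y\|_M$ never increases, and rule 1 is used at most $d^3\delta_{\max}/\delta_{\min}$ times. The list grows at most $d$ times. In any stretch of steps without either event, rule 2 is used at most once and rule 3 makes at most $d^2$ subtractions. All numbers have polynomial length, because $y$ remains in $q^{-1}\mathbb Z^d$ and $\|y\|_M\le\|y_0\|_M$.

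If the algorithm fails, then $My\in(1+1/d)R$ and $y\equiv y_0\pmod{\mathbb Z^d}$. For the analysis, take an independent uniform point $\xi\in[0,1/q)^d$. Then $y_0+\xi$ is uniform in $[0,1)^d$. In the event of failure, it is congruent to the point $y+\xi$ of $(1+2/d)M^{-1}R$. Reduction modulo $\mathbb Z^d$ does not increase volume, so the probability of failure is at most $(1+2/d)^d\operatorname{vol}(R)/\det M$. □

Applying this lemma with $M=W$ already yields the correct power of $n$. To gain the logarithm, we apply it to $t$ copies of the space, each of which emphasizes a different block of coordinates.

Assign the $n$ coordinates independently and uniformly to $t$ blocks. Let $\Pi_b$ be the coordinate projection belonging to block $b$, and put

$$G_b=\tfrac12(I+t\Pi_b),\qquad \Gamma(V)=\prod_{b=1}^tD(G_bV)^{1/t}. \tag{6}$$

The average of the matrices $G_b$ is $I$. For $t=1$ we have $\Gamma(V)=D(V)$.

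**Lemma 2.3.** *Let $V$ be an $n\times j$ matrix of rank $j$ with entries in $[-m,m]$, and suppose that $t^3j\le n$. With probability at least $1/2$,*

$$\Gamma(V)\ge2^{-5j}\left(\frac{t}{m^2n}\right)^{j/2}D(V)^2.$$

**Proof.** Let $u_1^T,\dots,u_n^T$ be the rows of $V(V^TV)^{-1/2}$, so that $\sum u_iu_i^T=I$ and $\sum\|u_i\|^2=j$. The set $J=\{i:\|u_i\|>1/t\}$ has at most $t^2j\le n/t$ elements. Let $\Pi_J$ be its coordinate projection, and put

$$Y_0=\sum_{i\in J}u_iu_i^T,\qquad Y_b=t\sum_{i\notin J,\ i\text{ in block }b}u_iu_i^T.$$

Since $G_b^2\succeq\frac14(I+t^2\Pi_b)$, we have

$$D(G_bV)^2\ge4^{-j}D(V)^2\det(I+tY_b).$$

By Hadamard's inequality,

$$D(V)^2\det(I+tY_0)=\det\big(V^T(I+t\Pi_J)V\big)\le(2m^2n)^j.$$

Combining these estimates with Proposition 1.2(a) gives

$$D(G_bV)^2\ge(8m^2n)^{-j}D(V)^4\det\big(I+t(Y_0+Y_b)\big). \tag{7}$$

The matrix $Y_0+Y_b$ has expectation $I$. In the Frobenius norm, independence gives

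$$\mathbf E\,\|Y_0+Y_b-I\|_{\mathrm F}^2=(t-1)\sum_{i\notin J}\|u_i\|^4\le j/t.$$

Let $\nu_b$ be the number of eigenvalues of $Y_0+Y_b$ below $1/2$. Then $\mathbf E\nu_b\le4j/t$. With probability at least $1/2$, the average of $\nu_1,\dots,\nu_t$ is therefore at most $8j/t$. In that event, the geometric mean of the determinants on the right of (7) is at least

$$(1+t/2)^{j-8j/t}\ge(t/2)^j\mathrm e^{-4j}.$$

Hence $\Gamma(V)^2\ge\big(t/(16\mathrm e^4m^2n)\big)^jD(V)^4$. Finally, $16\mathrm e^4<2^{10}$. □

**Theorem 2.4.** *Let $K\subset[-m,m]^n$ be a symmetric lattice polytope with an optimization oracle, and let $j,t$ be positive integers with $t^3j\le n$. In time polynomial in $n$, $\log m$ and $2^t$, a randomized algorithm selects $j$ oracle answers whose matrix $X^*$ satisfies*

$$D(X^*)\ge2^{-9j}\left(\frac{t}{m^2n}\right)^{j/4}D_j(K)$$

*with probability at least $2/3$. For $t=1$, it satisfies $D(X^*)\ge2^{-6j}D_j(K)^{1/2}$ with probability at least $2/3$.*

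**Proof.** First find $j$ linearly independent oracle answers, by repeatedly optimizing along a basis of the orthogonal complement of the current span. If this is impossible, then $D_j(K)=0$ and there is nothing to prove. Otherwise, let $X$ contain each of these answers twice. For the analysis, fix a matrix $V$ with columns in $K$ and $D(V)=D_j(K)$.

*One trial.* Compute the quantities (5) and draw the random matrices (6). Put

$$W_b=\frac1t(\mu G_b^{-1}+XX^T)^{-1},\qquad M=W_1\oplus\dots\oplus W_t.$$

Proposition 1.2(b) gives

$$W_b\preceq\frac{G_b}{t\mu},\qquad \sum_{b=1}^tW_b\preceq W. \tag{8}$$

For the first relation, take $h=0$. For the second, use for every $b$ the vector $h$ that is optimal for $G=I$.

Apply Lemma 2.2 in dimension $d=tn$ to $M$ and

$$Z=\operatorname{conv}\{(\varepsilon_1x,\dots,\varepsilon_tx):\ x\in K,\ \varepsilon\in\{-1,1\}^t\}.$$

As the numbers $\delta_i$, take the diagonal entries of the matrices $G_b/(t\mu)$. Then $\delta_{\max}/\delta_{\min}\le t+1$. One optimization over $Z$ takes $2^t$ optimizations over $K$, and returns a point $(\varepsilon_1x,\dots,\varepsilon_tx)$ in which $x$ is an oracle answer for $K$.

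If the trial succeeds, (8) shows that $x^TWx>3$. We then update $X$ by Lemma 2.1(b), which at least doubles $s$.

*The probability of failure.* Fix the blocks. Write a point of the box $\{g:|g_i|\le\delta_i/2\}$ as $(g_1,\dots,g_t)$, where now

$$g_b=\frac{G_bu_b}{t\mu},\qquad u_b\in[-\tfrac12,\tfrac12]^n.$$

If this point belongs to the set $R$ of Lemma 2.2, then every column $v$ of $V$ satisfies

$$\sum_{b=1}^t|v^TG_bu_b|\le2t\mu.$$

Thus $(V^TG_1u_1,\dots,V^TG_tu_t)$ lies in a product of $j$ cross-polytopes of dimension $t$. That product has volume

$$\big((4t\mu)^t/t!\big)^j\le(4\mathrm e\mu)^{tj}.$$

Apply Proposition 1.3 to independent uniform points $u_1,\dots,u_t$. It follows that

$$\operatorname{vol}(R)\le\left(\frac{(4\sqrt2\,\mathrm e\mu)^j}{\Gamma(V)}\right)^t\prod_b\det\frac{G_b}{t\mu}.$$

On the other hand, Proposition 1.2 and Lemma 2.1(a) give

$$\frac{1}{\det M}\prod_b\det\frac{G_b}{t\mu}
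=\prod_b\det\left(I+\frac{X^TG_bX}{\mu}\right)
\le\det\left(I+\frac{X^TX}{\mu}\right)^t\le\left(\frac{3^js}{\mu^j}\right)^t.$$

In the product of these estimates, the powers of $\mu$ cancel. Since $12\sqrt2\,\mathrm e<2^6$, the trial fails with probability at most

$$\mathrm e^2\left(\frac{2^{6j}s}{\Gamma(V)}\right)^t.$$

This is less than $1/2$ if $s\le2^{-10j}\Gamma(V)$. By Lemma 2.3, a trial with fresh random blocks therefore succeeds with probability at least $1/4$ whenever

$$s\le2^{-15j}\left(\frac{t}{m^2n}\right)^{j/2}D_j(K)^2. \tag{9}$$

For $t=1$, the same holds whenever

$$s\le2^{-10j}D_j(K). \tag{10}$$

*The iteration.* The number $s$ is a positive integer not exceeding $(4m^2n)^j$. Hence at most $r=1+j\log(4m^2n)$ matrices $X$ occur. For each of them, make up to $\lceil4\ln(3r)\rceil$ independent trials, and stop if all of these fail. The probability of stopping while (9) holds is at most $1/3$. For $t=1$, the same is true of (10). Applying Lemma 2.1(c) to the final matrix proves both assertions. □

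**Corollary 2.5.** *For lattice polytopes $P\subset[-m,m]^n$ and $j\le n$, accuracy $c^j(\ell/(m^2n))^{j/4}$ is attainable in randomized oracle-polynomial time. If $\dim P\ge j$, a simplex satisfying (4) can also be found in randomized oracle-polynomial time.*

**Proof.** Apply Theorem 2.4 to $P-P\subset[-2m,2m]^n$, with $t=\lfloor\ell\rfloor$ and $t=1$, respectively. In both cases $2^t\le n$ and $t^3j\le n$. Then use Proposition 1.1. □

### 2.3. The case of 0/1-polytopes

For 0/1-polytopes, one of the $j$ dimensions costs only a constant factor. We may assume that $\dim P\ge j$. After reflecting some coordinates, we may also assume that $0\in P$.

Let $w$ be a vertex that maximizes the sum of the coordinates. This sum equals the squared norm at every vertex, so $P\subset\|w\|\mathbb B^n$. Consequently

$$K:=P-P\subset2\|w\|\mathbb B^n. \tag{11}$$

**Theorem 2.6.** *For 0/1-polytopes and all $j\le n$, accuracy $c^j(\ell/n)^{(j-1)/4}$ is attainable in randomized oracle-polynomial time.*

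**Proof.** For $j=1$, return the segment $[0,w]$. For $j\ge2$, let $\pi$ be the orthogonal projection on $w^\perp$. By (11), any $v_1,\dots,v_j\in K$ can be written as $v_i=\pi v_i+\beta_iw$ with $|\beta_i|\le2$. The expansion of $v_1\wedge\dots\wedge v_j$ has at most $j+1$ nonzero terms, each of norm at most $2\|w\|D_{j-1}(\pi K)$. Thus

$$D_j(K)\le2(j+1)\|w\|D_{j-1}(\pi K). \tag{12}$$

Take $L$ from Proposition 1.4 for $F=\mathbb Rw$. Then $Lw=0$, and the restriction of $L$ to $w^\perp$ changes $(j-1)$-dimensional volumes by factors between $c^{j-1}$ and $C^{j-1}$. Moreover, $LK$ is a symmetric lattice polytope in $[-2,2]^{n'}$.

Apply Theorem 2.4 to $LK$, with $j-1$ in place of $j$ and $t=\lfloor\ell\rfloor$. With probability at least $2/3$, the stored preimages $x_2,\dots,x_j\in K$ satisfy

$$D(\pi x_2,\dots,\pi x_j)\ge c^j(\ell/n)^{(j-1)/4}D_{j-1}(\pi K).$$

Since $D(w,x_2,\dots,x_j)=\|w\|D(\pi x_2,\dots,\pi x_j)$, the result follows from (12) and Proposition 1.1. □

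**Theorem 2.7.** *For each fixed $j$ there is a constant $c_j>0$ such that accuracy $c_j((\log n)/n)^{(j-1)/4}$ is attainable on 0/1-polytopes in deterministic oracle-polynomial time.*

**Proof.** We first show how to find a long vector in a symmetric lattice polytope $Z\subset[-2,2]^d$. Let $v$ be a longest vector of $Z$. Divide the coordinates into $t=\lfloor\log d\rfloor$ blocks of size at most $2d/t$. The corresponding parts of $v$ satisfy $\|v_b\|\le\sqrt{8d/t}$.

Let $\varepsilon$ range over an explicit polynomial-size sample space of four-wise independent uniform signs [2], and let $\varepsilon_b$ denote its parts. For every vector $u$, we have $\mathbf E(\varepsilon^Tu)^2=\|u\|^2$ and $\mathbf E(\varepsilon^Tu)^4\le3\|u\|^4$. Hölder's inequality then gives $\mathbf E|\varepsilon^Tu|\ge\|u\|/\sqrt3$. Hence some $\varepsilon$ satisfies

$$\sum_b|\varepsilon_b^Tv_b|\ge\frac1{\sqrt3}\sum_b\|v_b\|\ge\sqrt{\frac{t}{24d}}\,\|v\|^2.$$

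Optimize over $Z$ in all the directions $(\pm\varepsilon_1,\dots,\pm\varepsilon_t)$, of which there are polynomially many. One of the answers $z$ satisfies

$$\|z\|^2\ge\|z\|_1\ge\sqrt{\frac{t}{24d}}\,\|v\|^2, \tag{13}$$

where the first inequality holds because $z$ is integral.

Now choose integer points $x_1=w,x_2,\dots,x_j$ of $K$ successively. Put $F_i=\operatorname{lin}\{x_1,\dots,x_i\}$, with $F_0=\{0\}$, and let $r_i=\max_{x\in K}\operatorname{dist}(x,F_i)$.

Suppose that $x_1,\dots,x_i\in\{-1,0,1\}^n$ have been chosen. Group together the coordinates at which the rows of $(x_1,\dots,x_i)$ agree. The indicator vectors of the groups span a space $F\supset F_i$ of dimension at most $3^i$. If $\pi_i$ is the orthogonal projection on $F\cap F_i^\perp$, then

$$\operatorname{dist}(x,F_i)^2=\operatorname{dist}(x,F)^2+\|\pi_ix\|^2.$$

By Proposition 1.4 and (13), we can maximize $\operatorname{dist}(x,F)$ over $K$ within a factor $C(n/\log n)^{1/4}$. By optimizing along a rational orthogonal basis of $F\cap F_i^\perp$, we can maximize $\|\pi_ix\|$ within a factor $3^{i/2}$. The better of the two points, taken as $x_{i+1}$, satisfies

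$$\operatorname{dist}(x_{i+1},F_i)\ge c\,3^{-j/2}\left(\frac{\log n}{n}\right)^{1/4}r_i.$$

Also, $\|x_1\|\ge r_0/2$ by (11).

An $n\times j$ matrix with columns in $K$ is within operator norm $\sqrt j\,r_i$ of a matrix of rank at most $i$. Its $(i+1)$st singular value is therefore at most $\sqrt j\,r_i$. It follows that $D_j(K)\le j^{j/2}r_0\cdots r_{j-1}$. Since

$$D(x_1,\dots,x_j)=\prod_{i=0}^{j-1}\operatorname{dist}(x_{i+1},F_i),$$

Proposition 1.1 completes the proof. □

## 3. The upper bounds

We construct a lattice polytope whose simplices are all small, but to which a largest simplex of the surrounding cube can be added without being noticed. Throughout this section, let $N\ge n$ and put

$$\tau=\ln(8nN)\le5\log N,\qquad H=[-1,1]^n\cap\sqrt{2\tau}\,\mathbb B^n.$$

The following estimate is contained in [11]. We include its short proof.

**Proposition 3.1.** *If a closed halfspace contains $H$, then a uniform point $\varepsilon\in\{-1,1\}^n$ lies outside it with probability at most $\mathrm e^{-\tau}$.*

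**Proof.** Let $g$ be an outer normal of the halfspace. The support function of $H$ is the infimal convolution of those of the cube and the ball. Hence there is a decomposition $g=g'+g''$ with

$$\max_{x\in H}g^Tx=\|g'\|_1+\sqrt{2\tau}\,\|g''\|.$$

If $\varepsilon$ lies outside the halfspace, then $\varepsilon^Tg''>\sqrt{2\tau}\,\|g''\|$. By Hoeffding's inequality, this has probability at most $\mathrm e^{-\tau}$. □

**Lemma 3.2.** *Let $Q=z_0+\rho[-1,1]^n$ be a cube with integer vertices, and let $P_0$ be a lattice polytope with $z_0+\rho H\subset P_0\subset Q$. Suppose that a randomized algorithm makes at most $N$ oracle calls and has accuracy $\alpha$ on the lattice polytopes between $P_0$ and $Q$. Then*

$$\alpha\le\frac{\sigma(P_0,j)}{\sigma(Q,j)}\le j!\,\sigma(P_0,j)\left(\frac{\mathrm e}{\rho^2n}\right)^{j/2}.$$

**Proof.** The volume of a simplex is a convex function of each vertex. Hence some largest $j$-simplex in $Q$ has its vertices among those of $Q$. Reflect it in a uniformly random set of the coordinate hyperplanes through $z_0$, and call the result $T$. Each vertex of $T$ is uniformly distributed over the vertices of $Q$. The random lattice polytope

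$$P=\operatorname{conv}(P_0\cup T)$$

always satisfies $\sigma(P,j)=\sigma(Q,j)$. Both $P_0$ and $P$ contain $z_0+\rho\mathbb B^n$ and lie in $Q$, so they can be presented with the same a priori information.

Fix oracles for $P_0$. Let the oracles for $P$ give the same answer whenever that answer is correct for $P$. Fix the random bits of the algorithm, and consider its run on $P_0$.

An answer confirming membership remains correct for $P$. Every other answer determines a halfspace containing $P_0$. For separation, this is the returned inequality. For optimization in direction $g$, it is $\{x:g^Tx\le\max_{y\in P_0}g^Ty\}$. The answer remains correct if $T$ lies in this halfspace. These halfspaces do not depend on $T$. By Proposition 3.1, the runs on $P_0$ and $P$ therefore differ with probability at most

$$(j+1)N\mathrm e^{-\tau}\le1/4.$$

Now average over the random bits. The scaled output on $P$ is at most $\sigma(P_0,j)$ with probability at least $2/3-1/4>1/3$. It is at least $\alpha\sigma(Q,j)$ with probability at least $2/3$. These events intersect, which proves the first inequality.

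For a uniformly random $n\times j$ sign matrix $A$, the Cauchy–Binet formula gives

$$\mathbf E\,D(A)^2=\frac{n!}{(n-j)!}\ge(n!)^{j/n}\ge(n/\mathrm e)^j.$$

Taking $z_0$ as one vertex, we obtain $j!\,\sigma(Q,j)\ge(\rho^2n/\mathrm e)^{j/2}$. This proves the second inequality. □

**Theorem 3.3.** *Let $1\le j\le n\le N$. Every randomized algorithm that makes at most $N$ calls to separation and optimization oracles has accuracy at most*

$$C^j\left(\frac{\log N}{n}\right)^{(j-1)/4}$$

*on full-dimensional 0/1-polytopes in $\mathbb E^n$.*

**Proof.** Put $k=\lceil\sqrt{2\tau n}\rceil\le C\sqrt{n\log N}$. If $k\ge n$, the assertion follows from $\alpha\le1$. Otherwise, let $P_0$ be the convex hull of the 0/1 vectors that have at most $k$ ones or at most $k$ zeros. Write $\mathbf 1$ for the all-ones vector.

The polytope $\{x\in[0,1]^n:\sum x_i\le k\}$ has integer vertices and so lies in $P_0$. Let $p\in H$, with positive and negative parts $p^+$ and $p^-$. Since $\|p\|_1\le\sqrt{2\tau n}\le k$, both $p^+$ and $\mathbf 1-p^-$ belong to $P_0$. Their midpoint is $\frac12(\mathbf 1+p)$. Thus Lemma 3.2 applies with $Q=[0,1]^n$ and $\rho=1/2$.

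A difference of two points of $P_0$ has length at most $\sqrt n$, and its distance from the line $\mathbb R\mathbf 1$ is at most $2\sqrt k$. Contract this line by the factor $\sqrt{k/n}$, leaving its orthogonal complement fixed. Every such difference then has length at most $\sqrt{5k}$. Every $j$-dimensional volume is multiplied by at least $\sqrt{k/n}$. By Hadamard's inequality,

$$j!\,\sigma(P_0,j)\le\sqrt{n/k}\,(5k)^{j/2}.$$

Lemma 3.2 now gives

$$\alpha\le(20\mathrm e)^{j/2}\left(\frac kn\right)^{(j-1)/2}\le C^j\left(\frac{\log N}{n}\right)^{(j-1)/4}.\qquad\square$$

**Theorem 3.4.** *Let $1\le j\le n\le N$, and let $m$ be a positive integer with $m^2\log N\le n$. Every randomized algorithm that makes at most $N$ calls to separation and optimization oracles has accuracy at most*

$$C^j\left(\frac{\log N}{m^2n}\right)^{j/4}$$

*on full-dimensional lattice polytopes in $[-m,m]^n$.*

**Proof.** Put $k=\lceil m\sqrt{2\tau n}\rceil$ and $r=m\sqrt{2\tau}+\sqrt k$. The hypothesis on $m$ gives $r^2\le Cm\sqrt{n\log N}$. Let

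$$Q=[-m,m]^n,\qquad P_0=\operatorname{conv}(\mathbb Z^n\cap Q\cap r\mathbb B^n).$$

We claim that $mH\subset P_0$. By symmetry, it suffices to consider a point $p\in mH$ with nonnegative coordinates. Its fractional part $f$ has coordinate sum at most $k$. Hence $f$ is a convex combination of 0/1 vectors $z$ that have at most $k$ ones and vanish wherever $f$ does. Each point $\lfloor p\rfloor+z$ lies in $Q$ and has norm at most $\|p\|+\sqrt k\le r$. This proves the claim.

Hadamard's inequality gives $j!\,\sigma(P_0,j)\le(2r)^j$. By Lemma 3.2, $\alpha\le(4\mathrm er^2/(m^2n))^{j/2}$, as required. □

Theorem 3.4 also shows that the square root in (4) is optimal. For $m=1$ we have $j!\,\sigma(P,j)\le(4n)^{j/2}$. A guarantee $j!\operatorname{vol}(T)\ge c^j(j!\,\sigma(P,j))^\theta$ with fixed $\theta\in(\frac12,1]$ would therefore give accuracy $c^j(4n)^{-(1-\theta)j/2}$. For polynomial $N$ and large $n$, this contradicts the theorem.

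## References

[1] N. Alon, Explicit expanders of every degree and size, Combinatorica 41 (2021) 447–463.

[2] N. Alon, L. Babai, A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986) 567–583.

[3] K. Ball, Volumes of sections of cubes and related problems, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1376, Springer, Berlin, 1989, pp. 251–260.

[4] A. Bhaskara, S. Mahabadi, A. Vakilian, Tight bounds for volumetric spanners and applications, arXiv:2310.00175.

[5] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits, Deterministic and randomized polynomial-time approximation of radii, Mathematika 48 (2001) 63–105.

[6] A. Brieden, P. Gritzmann, V. Klee, Oracle-polynomial-time approximation of largest simplices in convex bodies, Discrete Math. 221 (2000) 79–92.

[7] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, 2nd Edition, Springer, Berlin, 1993.

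[8] S. Khot, A. Naor, Linear equations modulo 2 and the $L_1$ diameter of convex bodies, SIAM J. Comput. 38 (2008) 1448–1463.

[9] V. Madan, M. Singh, U. Tantipongpipat, W. Xie, Combinatorial algorithms for optimal design, in: Proc. 32nd Conference on Learning Theory, 2019.

[10] D. Micciancio, P. Voulgaris, A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations, SIAM J. Comput. 42 (2013) 1364–1391.

[11] S.J. Montgomery-Smith, The distribution of Rademacher sums, Proc. Amer. Math. Soc. 109 (1990) 517–522.

[12] A. Nikolov, Randomized rounding for the largest simplex problem, in: Proc. 47th ACM STOC, 2015; arXiv:1412.0036.

[13] A. Pillai, G. Ponte, M. Fampa, J. Lee, M. Singh, W. Xie, Computing experiment-constrained D-optimal designs, arXiv:2411.01405.

[14] N. Sommer, M. Feder, O. Shalvi, Finding the closest lattice point by iterative slicing, SIAM J. Discrete Math. 23 (2009) 715–731.
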